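# Cluster Sets of the $L^\alpha$-Regularized Beckmann Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which optimal flows of the Beckmann problem are reached by its $L^\alpha$-regularization as the parameter $\varepsilon$ vanishes. For uniform cost on any bounded Lipschitz domain in dimension $d\ge2$, we construct singular marginals for which the set of optimal flows is infinite-dimensional and every optimal flow is a weak-* cluster point of the regularized flows. More generally, the set of cluster points can be made homeomorphic to any nonempty compact connected metric space. One pair of marginals works for all $1<\alpha<\infty$.

Given any function $\omega$ with $\omega(r)\to\infty$ for $r\to0$, the marginals can be chosen such that small balls of radius $r$ have mass at most $r^{d-1}\omega(r)$ and the error in the optimal value is eventually at most $\varepsilon\,\omega(\varepsilon)$. On convex domains, either of the bounds $o(r^{d-1})$ and $O(\varepsilon)$ forces convergence.

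## 1 Introduction

In Beckmann's model of optimal transport [3], mass is moved by a vector field with prescribed divergence. For uniform cost and two probability measures $\mu^+,\mu^-$ on a compact domain $\Omega\subset\mathbb R^d$, the problem is

$$V_0:=\min\big\{|q|(\Omega)\;:\;q\in\mathfrak M(\Omega,\mathbb R^d),\ \operatorname{div}q=\mu\big\},\qquad\mu:=\mu^+-\mu^-.\tag{BP}$$

Its solutions need be neither unique nor integrable. Lorenz, Mahler and Meyer [15] restore both properties by adding the term $\frac\varepsilon\alpha\|q\|_{L^\alpha}^\alpha$. For positive continuous costs on suitable star shaped domains, they prove that a *subsequence* of the regularized flows converges to an optimal flow as $\varepsilon\to0$. This leaves open whether the whole family converges, that is, whether the regularization singles out one optimal flow.

We show that it does not, even for uniform cost on a square. For our marginals, the solution set of (BP) is an affine copy of a fixed infinite-dimensional compact convex set $\Theta$. Given any nonempty compact connected $K\subset\Theta$, we choose the marginals such that the cluster set is exactly the copy of $K$, for every $\alpha\in(1,\infty)$ (Theorem 4.3). For $K=\Theta$, the regularized flows return arbitrarily close to every optimal flow, including two mutually singular ones.

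On convex domains, the examples begin almost exactly where the classical reasons for convergence end. In the following table, $\omega$ tends to infinity at $0$ as slowly as we like.

| Quantity | Convergence holds | Any $K$ can occur |
|---|---|---|
| Error in the optimal value | $O(\varepsilon)$ | $\le\varepsilon\,\omega(\varepsilon)$ |
| $\sup_x\mu^\pm(B_r(x))$ | $o(r^{d-1})$ | $\le r^{d-1}\omega(r)$ |

We do not decide the borderline case $O(r^{d-1})$.

The construction starts from two sources and two sinks at alternating corners of a quadrilateral with side lengths $\ell_1+\ell_3=\ell_2+\ell_4$. Either pair of opposite sides is an optimal route. This tie survives if each corner moves outwards along its angle bisector, *each at its own speed*. A side whose two ends move slowly sweeps out a narrow lane, which the $L^\alpha$ term avoids. If a slowdown is compensated by jumps on a fine grid, the regularized problem notices it only for very small $\varepsilon$. Repeating this on finer and finer grids lets us steer the flow.

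### 1.1 Notation and problem statement

We write $\mathfrak M(\Omega,\mathbb R^d)$ for the vector valued Radon measures on $\Omega$. Integrable functions are identified with measures, and both are extended by zero. The $L^\beta$ norm is $\|\cdot\|_\beta$, and $\|q\|_1=|q|(\Omega)$ for measures. The constraint $\operatorname{div}q=\mu$ means $-\int\nabla\varphi\cdot dq=\int\varphi\,d\mu$ for all $\varphi\in C^1(\mathbb R^d)$. On bounded sets, weak-* convergence is metrized by

$$\operatorname{dist}(p,q):=\sup\Big\{\int\xi\cdot d(p-q)\;:\;|\xi|\le1,\ \operatorname{Lip}\xi\le1\Big\}.$$

By $[x,y]$ we denote the unit flow along the segment from $x$ to $y$, so that $\operatorname{div}[x,y]=\delta_x-\delta_y$ and $\|[x,y]\|_1=|x-y|$.

**Assumption 1.1.** Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain.

For $\varepsilon>0$ and $1<\alpha<\infty$, the regularized problem is

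$$V_{\varepsilon,\alpha}:=\min_{q\in L^\alpha(\Omega,\mathbb R^d),\ \operatorname{div}q=\mu}H_{\varepsilon,\alpha}(q),\qquad H_{\varepsilon,\alpha}(q):=\|q\|_1+\frac\varepsilon\alpha\|q\|_\alpha^\alpha.\tag{BP$_\varepsilon$}$$

If it is feasible, it has a unique solution $q_{\varepsilon,\alpha}$. The *cluster set* of a family $(q_\varepsilon)$ consists of its weak-* limits along sequences $\varepsilon_n\to0$.

**Remark 1.2.** In [15] it is assumed that $\alpha<\frac d{d-1}$, which guarantees feasibility for all marginals. Our marginals are feasible for every $\alpha$. This includes the exponent $\alpha=2$ used in the computations of [14, 15].

### 1.2 Related Work

Two classical arguments give convergence of the whole family. If (BP) has a solution in $L^\alpha$, the one of least norm is selected. This is an instance of the general principle in [2], and a related criterion for the least gradient problem is given in [12]. If one marginal is absolutely continuous and $\Omega$ is convex, then (BP) has only one solution [1, 10, 17]. Section 2 adapts these arguments, and we claim no novelty for it.

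The closest negative result that we know concerns entropic regularization of the Kantorovich problem. The author of [13] shows that entropic cluster sets are compact and connected, and constructs a Lipschitz cost on a Cantor group for which the cluster set is a nondegenerate segment. There the oscillation is built into the cost. For the Euclidean distance and Lipschitz densities with disjoint compact supports, entropic plans do converge [16]. Our cost is the Euclidean one, and we realize every compact connected metric space as a cluster set.

Problem (BP$_\varepsilon$) also models congested traffic [5], where $\varepsilon\to0$ is the limit of vanishing congestion. On finite networks, the authors of [7] obtain irregular behaviour in light traffic from oscillating edge costs. Here the congestion law is a pure power.

Alternating preferences on well separated scales is a known device for Gibbs measures at low temperature [6, 9]. The authors of [11] realize prescribed connected sets of ground states, subject to a computability condition. We borrow the alternation of scales and the question of prescribing the cluster set from this literature.

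### 1.3 Organization

Section 2 collects the positive results. In Section 3 we introduce a family of marginals and compute all of its optimal flows. Section 4 contains the main theorem and its consequences, including one for the Huber regularization of [15]. We conclude in Section 5. Two auxiliary lemmas are proved in the appendix.

## 2 Sufficient Conditions for Convergence

We use the following description of optimal flows.

**Theorem 2.1** ([17, Theorems 4.6 and 4.13]). *Let $\Omega$ be convex. Then $V_0$ is the minimum of $\int|x-y|\,d\gamma$ over all couplings $\gamma$ of $\mu^+$ and $\mu^-$. The solutions of (BP) are exactly the flows $\int[x,y]\,d\gamma(x,y)$ with $\gamma$ optimal.*

**Proposition 2.2.** *Let $\Omega$ be convex and let (BP$_\varepsilon$) be feasible. Then the cluster set of $(q_{\varepsilon,\alpha})$ is a nonempty compact connected set of solutions of (BP). It is a single point if one of the following holds:*

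1. $\liminf_{\varepsilon\to0}(V_{\varepsilon,\alpha}-V_0)/\varepsilon<\infty$;
2. $\liminf_{r\to0}r^{1-d}\sup_x\mu^+(B_r(x))=0$.

*Proof.* Assume $0\in\operatorname{int}\Omega$. Let $q$ solve (BP) and let $p\in L^\alpha$ be feasible. Let $T_h$ be the push-forward under $x\mapsto(1-h)x$, followed by a mollification fine enough to keep supports in $\Omega$. This operator preserves divergence-free fields and does not increase $\|\cdot\|_1$. Hence $p+T_h(q-p)$ is feasible for (BP$_\varepsilon$), and its $L^1$ norm is at most $V_0+\|p-T_hp\|_1$. Letting $\varepsilon\to0$ and then $h\to0$ gives $V_{\varepsilon,\alpha}\to V_0$. Thus cluster points exist and solve (BP).

The map $\varepsilon\mapsto V_{\varepsilon,\alpha}$ is concave, hence continuous on $(0,\infty)$. By lower semicontinuity and uniqueness, $\varepsilon\mapsto q_{\varepsilon,\alpha}$ is weakly continuous there. The closures of $\{q_{\varepsilon,\alpha}:\varepsilon\le1/n\}$ are therefore compact and connected, and so is their decreasing intersection, the cluster set.

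In case 1, the inequality $V_{\varepsilon,\alpha}-V_0\ge\frac\varepsilon\alpha\|q_{\varepsilon,\alpha}\|_\alpha^\alpha$ shows that (BP) has a solution in $L^\alpha$. Let $\bar q$ be the unique one of least norm. Comparison with $\bar q$ gives $\|q_{\varepsilon,\alpha}\|_\alpha\le\|\bar q\|_\alpha$, so every cluster point equals $\bar q$.

In case 2, a bounded piece of a Lipschitz hypersurface is covered by $O(r^{1-d})$ balls of radius $r$, so it is $\mu^+$-null. By Lemma A.1, (BP) has only one solution. ∎

## 3 A Family of Marginals

After a translation, we fix $R>0$ with $W:=[-2R,2R]^d\subset\operatorname{int}\Omega$. Indices $i$ are taken modulo $4$.

### 3.1 Moving Quadrilaterals

Let $P_1,\dots,P_4$ be the points $(1,0),(0,1),(-1,0),(0,-1)$, and write $(a,b)^\perp=(b,-a)$. For $X=(X_1,\dots,X_4)$ close to $(RP_1,\dots,RP_4)$, set

$$\ell_i=|X_{i+1}-X_i|,\qquad e_i=\frac{X_{i+1}-X_i}{\ell_i},\qquad n_i=e_i^\perp,\qquad b_i=\frac{n_{i-1}+n_i}{1+n_{i-1}\cdot n_i}.$$

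Thus $n_i$ is the outer normal of side $i$, and the bisector $b_i$ satisfies

$$b_i\cdot n_{i-1}=b_i\cdot n_i=1,\qquad b_i\cdot e_{i-1}=-b_i\cdot e_i.\tag{3.1}$$

For the square, $\ell_i=\sqrt2R$ and $b_i=\sqrt2P_i$. By continuity we can fix $\rho\in(0,R/5)$ such that the closed discs $D_i$ of radius $\rho$ around $RP_i$ have the following property. Every $X\in D_1\times\dots\times D_4$ is a strictly convex quadrilateral with $R\le\ell_i\le2R$, and

$$|b_i|\le2,\qquad b_i\cdot P_i\ge1,\qquad b_i\cdot n\ge\tfrac12,\qquad b_{i+1}\cdot n\ge\tfrac12\tag{3.2}$$

for all $n=(y-x)^\perp/|y-x|$ with $x\in D_i$, $y\in D_{i+1}$.

Let $c_0:=\rho/4$. A *planar profile* is a right-continuous map $g:[0,1]\to\mathbb R^4$ with strictly increasing components, $g_i(0)=0$ and $g_i(1)=c_0$. We use the norm $\|g\|_\infty=\sup\sum_i|g_i|$.

To fill in the jumps of $g$, put $T=\sum_ig_i$ and define $f:[0,\rho]\to\mathbb R^4$ by

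$$f\big((1-s)T(t-)+sT(t)\big)=(1-s)g(t-)+sg(t),\qquad s,t\in[0,1],\tag{3.3}$$

where $g(0-):=0$. The components of $f$ are nondecreasing and sum to the identity, so $f$ is $1$-Lipschitz. Consider the system

$$\dot X_i=\dot f_i\,b_i(X),\qquad\dot U_i=\dot X_i\cdot e_{i-1}(X),\qquad X_i(0)=RP_i,\quad U_i(0)=R/\sqrt2.\tag{3.4}$$

Since $X_i$ moves by at most $2c_0<\rho$, it has a unique Lipschitz solution on $[0,\rho]$, with $X_i\in D_i$. We set $x_i:=X_i\circ T$ and $u_i:=U_i\circ T$.

**Lemma 3.1.** *There is a constant $C_0$ such that, for all planar profiles $g,\tilde g$ and all $t,t'\in[0,1]$,*

1. $|x_i(t)-x_i(t')|\ge|g_i(t)-g_i(t')|$;
2. $|x_i(t)-x_{i+1}(t')|\ge u_i(t)+u_{i+1}(t')$, *with equality if and only if $t=t'$;*
3. $|x_i(t)-\tilde x_i(t)|+|u_i(t)-\tilde u_i(t)|\le C_0\|g-\tilde g\|_\infty$.

*Proof.* 1. This follows from $\dot X_i\cdot P_i\ge\dot f_i$ and $f\circ T=g$.

2. Let $F(\sigma,\sigma')=|X_{i+1}(\sigma')-X_i(\sigma)|-U_i(\sigma)-U_{i+1}(\sigma')$. By (3.1),

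$$\dot\ell_i=e_i\cdot(\dot X_{i+1}-\dot X_i)=\dot U_{i+1}+\dot U_i,$$

so $F(\sigma,\sigma)=F(0,0)=0$. Let $e(s,s')$ be the unit vector from $X_i(s)$ to $X_{i+1}(s')$. Then

$$\partial_{s'}F(\sigma,s')=\big(e(\sigma,s')-e(s',s')\big)\cdot\dot X_{i+1}(s').$$

Writing the difference as $-\int_\sigma^{s'}\partial_se(s,s')\,ds$, we obtain, with $n=e(s,s')^\perp$,

$$F(\sigma,\sigma')=\int_\sigma^{\sigma'}\!\!\int_\sigma^{s'}\frac{\big(n\cdot\dot X_i(s)\big)\big(n\cdot\dot X_{i+1}(s')\big)}{|X_{i+1}(s')-X_i(s)|}\,ds\,ds'.$$

By (3.2), the integrand is at least $\dot f_i(s)\dot f_{i+1}(s')/(8R)\ge0$. If $\sigma'<\sigma$, both integrals change orientation, so the sign is unaffected.

Now let $t\ne t'$ and let $t''$ lie strictly between them. Restricting $s$ to the interval between $T(t)$ and $T(t'')$, and $s'$ to the one between $T(t'')$ and $T(t')$, gives

$$F(T(t),T(t'))\ge\frac{|g_i(t'')-g_i(t)|\,|g_{i+1}(t')-g_{i+1}(t'')|}{8R}>0.$$

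3. Comparing (3.3) for $g$ and $\tilde g$ at the same $(s,t)$ gives $\|f-\tilde f\|_\infty\le2\|g-\tilde g\|_\infty$. Write (3.4) as $\dot\Xi=G(\Xi)\dot f$ with $\Xi=(X,U)$, where $G$ is bounded and Lipschitz. Then

$$\Xi(\sigma)-\tilde\Xi(\sigma)=\int_0^\sigma G(\Xi)\,d(f-\tilde f)+\int_0^\sigma\big(G(\Xi)-G(\tilde\Xi)\big)\,d\tilde f.$$

Integration by parts bounds the first term by $C\|f-\tilde f\|_\infty$. Gronwall's lemma gives a bound of the same form for $\Xi-\tilde\Xi$. The claim follows because $\Xi$ is uniformly Lipschitz and $|T-\tilde T|\le\|g-\tilde g\|_\infty$. ∎

### 3.2 The Set of Optimal Flows

For $d\ge3$, let $Z\subset[0,R]^{d-2}$ be a product of Cantor sets with Lebesgue measure $|Z|>0$. For $d=2$, let $Z$ be a single point with $|Z|:=1$. Let $\pi$ be the normalized Lebesgue measure on $Y:=[0,1]\times Z$, and let

$$\Theta:=\{\theta\in L^\infty(Y,\pi):0\le\theta\le1\}.$$

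With the weak-* topology, $\Theta$ is compact and metrizable.

**Definition 3.2.** A *profile* is a map $g:Y\to\mathbb R^4$ such that each $g(\cdot,z)$ is a planar profile and

$$\|g(\cdot,z)-g(\cdot,z')\|_\infty\le\kappa|z-z'|^2,\qquad\kappa:=\frac1{4C_0\operatorname{diam}W}.\tag{3.5}$$

Applying Section 3.1 for each $z$ yields Borel functions $x_i,u_i,\ell_i$ of $\zeta=(t,z)\in Y$. We put $\bar x_i(\zeta)=(x_i(\zeta),z)\in W$ and

$$\mu_g^+=\tfrac12\big((\bar x_1)_\#\pi+(\bar x_3)_\#\pi\big),\qquad\mu_g^-=\tfrac12\big((\bar x_2)_\#\pi+(\bar x_4)_\#\pi\big).$$

These probability measures have disjoint supports in $W$. We write $\mu_g$ for their difference and $V_0(g)$ for the value of (BP). Finally, for $\theta\in\Theta$ let

$$Q_g\theta:=\frac12\int_Y\theta\,\big([\bar x_1,\bar x_2]+[\bar x_3,\bar x_4]\big)+(1-\theta)\big([\bar x_3,\bar x_2]+[\bar x_1,\bar x_4]\big)\,d\pi.$$

**Proposition 3.3.** *For every profile $g$, the map $Q_g$ is an affine homeomorphism from $\Theta$ onto the solution set of (BP) with marginals $\mu_g^\pm$. The flows $Q_g0$ and $Q_g1$ are mutually singular. If profiles $g^n$ converge uniformly to $g$, then $V_0(g^n)\to V_0(g)$, and $\mu_{g^n}\to\mu_g$ and $Q_{g^n}\theta\to Q_g\theta$ in the weak-\* sense.*

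*Proof.* We first claim that

$$|\bar x_i(\zeta)-\bar x_{i+1}(\zeta')|\ge u_i(\zeta)+u_{i+1}(\zeta'),\quad\text{with equality if and only if }\zeta=\zeta'.\tag{3.6}$$

For $z=z'$ this is Lemma 3.1(2). For $z\ne z'$, the left side exceeds $|x_i(\zeta)-x_{i+1}(\zeta')|$ by at least $|z-z'|^2/(2\operatorname{diam}W)$. By Lemma 3.1(3) and (3.5), replacing $\zeta'$ by $(t',z)$ in $x_{i+1}$ and $u_{i+1}$ causes an error of at most half this amount. So Lemma 3.1(2) gives strict inequality.

By (3.6), every coupling costs at least $\frac12\sum_i\int u_i\,d\pi$. Equality holds exactly for the couplings concentrated on pairs with a common parameter $\zeta$. The maps $\bar x_i$ are injective with disjoint images. Hence these couplings correspond to measures $\gamma_{ij}\ge0$ on $Y$ with

$$\gamma_{12}+\gamma_{14}=\gamma_{32}+\gamma_{34}=\gamma_{12}+\gamma_{32}=\gamma_{14}+\gamma_{34}=\pi/2.$$

This means $\gamma_{12}=\gamma_{34}=\theta\pi/2$ and $\gamma_{32}=\gamma_{14}=(1-\theta)\pi/2$ for some $\theta\in\Theta$. By Theorem 2.1, $Q_g(\Theta)$ is the solution set on any closed ball containing $\Omega$. These flows are supported in $W$, so $Q_g(\Theta)$ is also the solution set on $\Omega$.

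Next, the open sides of all the quadrilaterals are pairwise disjoint. Indeed, suppose that the side from a source $x$ to a sink $y$ meets the side from $x'$ to $y'$. The triangle inequality gives $|x-y'|+|x'-y|\le|x-y|+|x'-y'|$. This forces equality in (3.6) for the pair $x,y'$. Both sides thus belong to the same convex quadrilateral, and they coincide.

Consequently, the maps $\Phi_i(\zeta,s)=(1-s)\bar x_i(\zeta)+s\bar x_{i+1}(\zeta)$ are injective on $Y\times(0,1)$ and have disjoint images. With $\theta_1=\theta_3=\theta$ and $\theta_2=\theta_4=1-\theta$, we get

$$|Q_g\theta|=\frac12\sum_i(\Phi_i)_\#\big(\theta_i\,\ell_i\,d\pi\,ds\big).\tag{3.7}$$

Therefore $Q_g$ is injective and $Q_g0\perp Q_g1$. Being continuous on a compact set, $Q_g$ is a homeomorphism. The last assertion follows from Lemma 3.1(3). ∎

### 3.3 Simple Profiles

A function on $Y$ is a *step function* if it is constant on the sets $[\frac nN,\frac{n+1}N)\times Z_l$, where $N$ is a power of two and $(Z_l)$ is a finite partition of $Z$ into compact sets. Its values at $t=1$ play no role.

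**Definition 3.4.** Let $v$ be a step function with values in $(0,\infty)^4$. A profile $g$ is *simple with slope $v$* if (3.5) holds with some constant smaller than $\kappa$ and if, for some power of two $N$, each $g(\cdot,z)$ is affine with derivative $v$ on each interval $[\frac nN,\frac{n+1}N)$.

For $\ell\in[R,2R]^4$ and $v\in(0,\infty)^4$ we define

$$m_\alpha(a,b)=2^{-\alpha}|Z|^{1-\alpha}\int_0^1\big((1-s)a+sb\big)^{1-\alpha}ds,$$

$$A_1=\ell_1m_\alpha(v_1,v_2)+\ell_3m_\alpha(v_3,v_4),\qquad A_2=\ell_2m_\alpha(v_2,v_3)+\ell_4m_\alpha(v_4,v_1),$$

$$\Lambda_\alpha(\ell,v)=\min_{0\le\vartheta\le1}\big(A_1\vartheta^\alpha+A_2(1-\vartheta)^\alpha\big).$$

These quantities are continuous in $(\alpha,\ell,v)$. The following computation is of the kind used for transport between curves in [8].

**Lemma 3.5.** *Let $g$ be simple with slope $v$. Then $Q_g\theta$ is a bounded function and*

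$$\|Q_g\theta\|_\alpha^\alpha=\int_YA_1\theta^\alpha+A_2(1-\theta)^\alpha\,d\pi.$$

*The minimizer and the minimum over $\Theta$ are*

$$\theta_{g,\alpha}=\big(1+(A_1/A_2)^{1/(\alpha-1)}\big)^{-1},\qquad M_\alpha(g)=\int_Y\Lambda_\alpha(\ell,v)\,d\pi.$$

*If all components of $v$ are at most $c$, then, with $C_\alpha$ independent of $g$ and $c$,*

$$\|\theta-\theta_{g,\alpha}\|_{L^2(\pi)}^2\le C_\alpha\,c^{\alpha-1}\big(\|Q_g\theta\|_\alpha^\alpha-M_\alpha(g)\big).\tag{3.8}$$

*Proof.* Between the grid points we have $\partial_tx_i=v_ib_i$. By (3.1), for fixed $z$ the map $(t,s)\mapsto\Phi_i$ has Jacobian $\ell_i\big((1-s)v_i+sv_{i+1}\big)$. By (3.7), the density of $|Q_g\theta|$ at $\Phi_i(\zeta,s)$ is therefore

$$\frac{\theta_i}{2|Z|\big((1-s)v_i+sv_{i+1}\big)}.$$

This gives the formula for the norm, which we minimize pointwise. The second derivative of $\vartheta\mapsto A_1\vartheta^\alpha+A_2(1-\vartheta)^\alpha$ on $(0,1)$ is at least

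$$\alpha(\alpha-1)\min\{1,2^{2-\alpha}\}\min\{A_1,A_2\}.$$

Since $A_1,A_2\ge2R\,m_\alpha(1,1)\,c^{1-\alpha}$, estimate (3.8) follows. ∎

The slope of a profile can be lowered while hardly changing its marginals. Let $\{\cdot\}$ denote the fractional part.

**Lemma 3.6.** *Let $g$ be simple with slope $v$, and let $\tilde v\le v$ be a step function with positive components. For every sufficiently large power of two $N$,*

$$g_N(t,z):=g(t,z)-(v-\tilde v)(t,z)\,\frac{\{Nt\}}N$$

*is a simple profile with slope $\tilde v$, and $g_N\to g$ uniformly. Moreover, there are fields $p_N$ supported in $W$ with $\operatorname{div}p_N=\mu_{g_N}-\mu_g$ and $\|p_N\|_\beta\to0$ for all $1\le\beta<\infty$.*

*Proof.* The map $g_N$ has slope $\tilde v$ between grid points. At a grid point $t$ we have $g_N(t-)\le g(t-)\le g(t)=g_N(t)$. So each $g_N(\cdot,z)$ is a planar profile.

The difference $g_N-g$ is $O(1/N)$. It is constant in $z$ on each of finitely many disjoint compact sets, which do not depend on $N$. Hence the constant in (3.5) grows by $O(1/N)$ only.

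By Lemma 3.1(1), $|\mu_{g_N}-\mu_g|(B_r(x))\le Cr^{d-1}$ with $C$ independent of $N$. Proposition 3.3 and Lemma A.2 now provide $p_N$. ∎

## 4 Non-Convergence Results

We need two auxiliary results before the main theorem. The first compares almost optimal flows with the optimal flows of a nearby simple profile.

**Lemma 4.1.** *Let $g$ be simple, let $I\subset(1,\infty)$ be compact and let $\eta>0$. There is $\tau>0$ with the following property. Suppose that $\tilde g$ is a profile, $\alpha\in I$, $q\in L^\alpha(\Omega,\mathbb R^d)$ and*

$$\|\tilde g-g\|_\infty\le\tau,\qquad\operatorname{div}q=\mu_{\tilde g},\qquad\|q\|_1\le V_0(\tilde g)+\tau.$$

*Then some $\theta\in\Theta$ satisfies $\operatorname{dist}(q,Q_{\tilde g}\theta)\le\eta$ and $\|Q_g\theta\|_\alpha^\alpha\le\|q\|_\alpha^\alpha+1$.*

*Proof.* Otherwise there are counterexamples $(g^n,\alpha_n,q_n)$ for $\tau=1/n$. Along a subsequence, $\alpha_n\to\alpha$ and $q_n\to q$ weakly-*. By Proposition 3.3, $q$ solves (BP) for $\mu_g$, so $q=Q_g\theta$ for some $\theta$, and $\operatorname{dist}(q_n,Q_{g^n}\theta)\to0$.

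Testing with continuous fields and using Hölder's inequality gives $\|q\|_\alpha\le\liminf\|q_n\|_{\alpha_n}$. Since $q$ is bounded, $\|q\|_{\alpha_n}\to\|q\|_\alpha$. Thus $\theta$ has both required properties for large $n$, a contradiction. ∎

The second result provides slopes that steer $\theta_{g,\alpha}$ while raising $M_\alpha(g)$ in small steps.

**Lemma 4.2.** *Let $K\subset\Theta$ be nonempty, compact and connected. There are step functions $(c_0,c_0,c_0,c_0)=v^0\ge v^1\ge\dots$ with positive components, and compact intervals $I_0\subset I_1\subset\dots$ with union $(1,\infty)$, such that*

1. *$v^k\to0$ uniformly;*
2. *$\Lambda_\alpha(\ell,v^{k+1})\le\Lambda_\alpha(\ell,v^k)+\frac12$ on $Y$ for all $\ell\in[R,2R]^4$ and $\alpha\in I_k$;*
3. *if $g^k$ are any simple profiles with slopes $v^k$, then for every $\alpha$ the set of cluster points of $(\theta_{g^k,\alpha})_k$ is $K$.*

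*Proof.* Step functions with dyadic values are dense in $\Theta$. Each such $\theta$ is the weak-* limit of the characteristic functions of $\{(t,z):\{2^nt\}<\theta(t,z)\}$. So step functions with values in $\{0,1\}$ are dense as well.

Since $K$ is compact and connected, for each $n$ there is a finite $\frac1n$-dense chain in $K$, with steps shorter than $\frac1n$, that starts and ends at a fixed point of $K$. We concatenate these chains and approximate their terms with errors tending to zero. This yields step functions $\mathbb 1_{E_j}$, $j\ge0$, whose set of cluster points is $K$ and which satisfy

$$\mathbb 1_{E_{j+1}}-\mathbb 1_{E_j}\overset*\rightharpoonup0.\tag{4.1}$$

Let $c_j=c_0/j!$ and

$$\bar v^j=\begin{cases}(c_j,\,c_{j+1},\,c_{j+1},\,c_j)&\text{on }E_j,\\(c_{j+1},\,c_{j+1},\,c_j,\,c_j)&\text{on }Y\setminus E_j.\end{cases}$$

Then $\bar v^0=v^0$ and $\bar v^{j+1}\le\bar v^j$. Side $2$ is the narrow lane on $E_j$, and side $1$ is the narrow lane elsewhere.

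The *$j$-th sweep* leads from $\bar v^j$ to $\bar v^{j+1}$ as follows. Split $[0,1)$ into $2^j$ equal intervals $J$ and treat them one at a time, from left to right. On $J\times Z$, interpolate linearly from $\bar v^j$ to $\bar v^{j+1}$ in finitely many equal steps, leaving the function unchanged elsewhere. Let $(v^k)$ list the functions of all sweeps in order, and set $I_k=[1+\frac1{j+1},j+2]$ during the $j$-th sweep.

During this sweep all components lie in $[c_{j+2},c_j]$, which gives assertion 1. By uniform continuity of $\Lambda$, assertion 2 holds if we take enough steps.

For assertion 3, fix $\alpha$. At points of $E_j$ where the slope is $\bar v^j$,

$$\frac{A_1}{A_2}\le\frac{4\,m_\alpha(c_{j+1},c_j)}{m_\alpha(c_{j+1},c_{j+1})}=4\int_0^1(1+sj)^{1-\alpha}\,ds=:\eta_j\longrightarrow0.$$

Off $E_j$, the same bound holds for $A_2/A_1$. Hence

$$|\theta_{g^k,\alpha}-\mathbb 1_{E_j}|\le\eta_j^{1/(\alpha-1)}\quad\text{wherever }v^k=\bar v^j.\tag{4.2}$$

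Let $k$ belong to sweep $j=j(k)$, and let $s_k$ be the left end of the interval being treated. That interval has length $2^{-j}$, so (4.2) shows

$$\theta_{g^k,\alpha}-\mathbb 1_{E_j}-\mathbb 1_{\{t<s_k\}}\big(\mathbb 1_{E_{j+1}}-\mathbb 1_{E_j}\big)\to0\quad\text{in }L^1(\pi).$$

The last term tends to zero weakly-* by (4.1), because $\{\varphi\mathbb 1_{\{t<s\}}:0\le s\le1\}$ is compact in $L^1(\pi)$ for each $\varphi\in L^1(\pi)$. So $(\theta_{g^k,\alpha})_k$ and $(\mathbb 1_{E_j})_j$ have the same cluster points. ∎

We can now prove the main result.

**Theorem 4.3.** *Let Assumption 1.1 hold. Let $K\subset\Theta$ be nonempty, compact and connected, and let $\omega:(0,1]\to(0,\infty)$ satisfy $\omega(r)\to\infty$ for $r\to0$. There are probability measures $\mu^\pm$ with disjoint supports in $\operatorname{int}\Omega$ and an affine homeomorphism $Q$ from $\Theta$ onto the solution set of (BP), with $Q0\perp Q1$, such that the following holds.*

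1. *For every $\alpha\in(1,\infty)$, problem (BP$_\varepsilon$) is feasible and the cluster set of $(q_{\varepsilon,\alpha})$ is $Q(K)$. The same is true for any family of feasible flows with $H_{\varepsilon,\alpha}(q_\varepsilon)\le V_{\varepsilon,\alpha}+O(\varepsilon)$.*
2. *For all sufficiently small $r$, we have $\sup_x\mu^\pm(B_r(x))\le r^{d-1}\omega(r)$.*
3. *For every $\alpha\in(1,\infty)$ and all sufficiently small $\varepsilon$, we have $0\le V_{\varepsilon,\alpha}-V_0\le\varepsilon\,\omega(\varepsilon)$.*

*Proof.* **Step 1: Construction.** Take $v^k$ and $I_k$ from Lemma 4.2, and let $a_k>0$ be the smallest value of any component of $v^k$. Start with $g^0(t,z)=tv^0$ and $N_0=\varepsilon_{-1}=h_{-1}=1$.

Suppose that the simple profile $g^k$ with slope $v^k$ has been constructed. Write $M_{k,\alpha}=M_\alpha(g^k)$, which is continuous in $\alpha$. We make the following choices in order, with each inequality required for all $\alpha\in I_k$.

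(a) Take $\tau_k$ from Lemma 4.1 for $g^k$, $I_k$ and $\eta=\frac1{k+1}$.

(b) Choose $0<\varepsilon_k\le\varepsilon_{k-1}/2$ with

$$\varepsilon_k(M_{k,\alpha}+2+k)\le\tau_k,\qquad\omega\ge M_{k,\alpha}+2+k\ \text{ on }(0,\varepsilon_k].$$

(c) Choose $0<h_k\le\frac12\min\{h_{k-1},\tau_k\}$ with

$$\big(M_{k,\alpha}^{1/\alpha}+2h_k\big)^\alpha+4\alpha h_k/\varepsilon_k\le M_{k,\alpha}+1.$$

(d) Apply Lemma 3.6 to $g^k$ and $v^{k+1}$ with $N=N_{k+1}>N_k$, and call the results $g^{k+1}$ and $p^k$. Take $N_{k+1}$ so large that

$$\|g^{k+1}-g^k\|_\infty\le h_k,\qquad\|p^k\|_\beta\le h_k\ \text{ for }1\le\beta\le\max I_k,$$

$$M_{k+1,\alpha}\le M_{k,\alpha}+1,\qquad\omega\ge2^{d-1}|Z|^{-1}(1+1/a_{k+1})\ \text{ on }(0,1/N_{k+1}].$$

The bound on $M_{k+1,\alpha}$ can be met by Lemma 4.2(2), since the side lengths of $g^{k+1}$ tend uniformly to those of $g^k$ as $N_{k+1}\to\infty$.

The profiles $g^k$ converge uniformly to a map $g$ with $\|g-g^k\|_\infty\le2h_k\le\tau_k$.

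**Step 2: The marginals.** The limit $g$ is right-continuous and nondecreasing in $t$, has the correct end values and satisfies (3.5). All corrections made after $g^k$ vanish for $t\in N_{k+1}^{-1}\mathbb Z$, so $g=g^k$ there. Rounding $t<t'$ inwards to this grid gives

$$g_i(t',z)-g_i(t,z)\ge a_k\big(t'-t-2/N_{k+1}\big)\qquad\text{for every }k.\tag{4.3}$$

Thus the components of $g$ are strictly increasing, and $g$ is a profile. We set $\mu^\pm=\mu_g^\pm$ and $Q=Q_g$. Proposition 3.3 gives the stated properties of $Q$.

Let $k\ge1$ and $1/N_{k+1}\le r\le1/N_k$. By (4.3) and Lemma 3.1(1), for fixed $z$ the set $\{t:\bar x_i(t,z)\in B_r(x)\}$ has diameter at most $2r(1+1/a_k)$. It is empty unless $z$ lies in a set of measure at most $(2r)^{d-2}$. Together with (d), this proves assertion 2.

**Step 3: The optimal values.** Let $\alpha\in I_k$. The field $\bar p^k=\sum_{n\ge k}p^n$ satisfies

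$$\operatorname{div}\bar p^k=\mu_g-\mu_{g^k},\qquad\|\bar p^k\|_1\le2h_k,\qquad\|\bar p^k\|_\alpha\le2h_k.$$

In particular, $V_0(g^k)\le V_0+2h_k$, and $Q_{g^k}\theta_{g^k,\alpha}+\bar p^k$ is feasible for (BP$_\varepsilon$). With this competitor and (c) we obtain, for $\varepsilon\ge\varepsilon_k$,

$$V_{\varepsilon,\alpha}\le V_0+4h_k+\frac\varepsilon\alpha\big(M_{k,\alpha}^{1/\alpha}+2h_k\big)^\alpha\le V_0+\frac\varepsilon\alpha(M_{k,\alpha}+1).$$

We use this with $k+1$ in place of $k$ and apply (d). The result is

$$V_{\varepsilon,\alpha}\le V_0+\frac\varepsilon\alpha(M_{k,\alpha}+2)\qquad\text{for }\varepsilon\in(\varepsilon_{k+1},\varepsilon_k],\ \alpha\in I_k.\tag{4.4}$$

By (b), assertion 3 follows.

**Step 4: The cluster set.** Fix $\alpha$ and $L\ge0$, and let $q_\varepsilon$ be feasible with $H_{\varepsilon,\alpha}(q_\varepsilon)\le V_{\varepsilon,\alpha}+L\varepsilon/\alpha$ for small $\varepsilon$. Define $k=k(\varepsilon)$ by $\varepsilon\in(\varepsilon_{k+1},\varepsilon_k]$, and let $\varepsilon$ be so small that $\alpha\in I_k$ and $k\ge L$. By (4.4),

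$$\big(\|q_\varepsilon\|_1-V_0\big)+\frac\varepsilon\alpha\|q_\varepsilon\|_\alpha^\alpha\le\frac\varepsilon\alpha(M_{k,\alpha}+2+L).\tag{4.5}$$

Both terms on the left are nonnegative. Hence $\|q_\varepsilon\|_\alpha^\alpha\le M_{k,\alpha}+2+L$ and, by (b), $\|q_\varepsilon\|_1\le V_0+\tau_k$. Since also $\|g-g^k\|_\infty\le\tau_k$, choice (a) provides $\theta_\varepsilon\in\Theta$ with

$$\operatorname{dist}(q_\varepsilon,Q\theta_\varepsilon)\le\frac1{k+1},\qquad\|Q_{g^k}\theta_\varepsilon\|_\alpha^\alpha\le M_{k,\alpha}+3+L.\tag{4.6}$$

Now (3.8) and Lemma 4.2(1) give

$$\|\theta_\varepsilon-\theta_{g^k,\alpha}\|_{L^2(\pi)}^2\le C_\alpha(3+L)\,\|v^k\|_\infty^{\alpha-1}\longrightarrow0.\tag{4.7}$$

Therefore $\operatorname{dist}(q_\varepsilon,Q\theta_{g^{k(\varepsilon)},\alpha})\to0$ for $\varepsilon\to0$. As $k(\varepsilon)$ runs through all large integers, Lemma 4.2(3) shows that the cluster set is $Q(K)$. ∎

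**Remark 4.4.**

1. In [15, Section 4], the regularized problems are posed on slightly enlarged domains $\Omega_\varepsilon\supset\Omega$. The theorem holds for this variant too. Keep $W\subset\Omega$ and apply Lemma 4.1 on a ball containing all $\Omega_\varepsilon$. The competitors in Step 3 are supported in $W$, and Step 4 uses only feasibility and (4.5).
2. If a sequence of parameters tending to zero is prescribed in advance, the $\varepsilon_k$ can be chosen among its terms. The cluster set along that sequence is then still $Q(K)$.

**Corollary 4.5.** *Let Assumption 1.1 hold and let $\alpha\in(1,\infty)$.*

1. *There are marginals for which the solution set of (BP) is infinite-dimensional and every solution is a cluster point of $(q_{\varepsilon,\alpha})$.*
2. *If $\Omega$ is convex, a metric space is homeomorphic to the cluster set of $(q_{\varepsilon,\alpha})$ for some feasible marginals if and only if it is nonempty, compact and connected.*

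*Proof.* For the first assertion take $K=\Theta$. In the second, necessity is Proposition 2.2. For sufficiency, partition $Y$ into infinitely many sets of positive measure. The elements of $\Theta$ that are constant on each of them form a Hilbert cube, into which every compact metric space embeds. ∎

### 4.1 Huber Regularization

The Newton scheme of [15] solves a problem with a second parameter $\delta>0$. For uniform cost, and up to an additive constant, its objective is [15, Lemma 3.4 and Theorem 3.5]

$$H^\delta_{\varepsilon,\alpha}(q)=\int_\Omega|q|+\frac{(\delta-|q|)_+^2}{2\delta}+\frac\varepsilon\alpha(|q|-\delta)_+^\alpha\,dx.$$

**Corollary 4.6.** *In the setting of Theorem 4.3, let $0<\delta(\varepsilon)=O(\varepsilon)$. For every $\alpha\in(1,\infty)$, the minimizers of $H^{\delta(\varepsilon)}_{\varepsilon,\alpha}$ subject to $\operatorname{div}q=\mu$ have cluster set $Q(K)$.*

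*Proof.* Let $q$ be a minimizer and let $S=\|(|q|-\delta)_+\|_\alpha$. Comparison with $q_{\varepsilon,\alpha}$ gives

$$\|q\|_1+\frac\varepsilon\alpha S^\alpha\le V_{\varepsilon,\alpha}+\frac\delta2|\Omega|.$$

In particular, $\varepsilon S^\alpha$ is bounded. From $\|q\|_\alpha\le S+\delta|\Omega|^{1/\alpha}$ we get

$$\varepsilon\big(\|q\|_\alpha^\alpha-S^\alpha\big)\le C\varepsilon\delta(S+1)^{\alpha-1}=O(\delta).$$

Hence $H_{\varepsilon,\alpha}(q)\le V_{\varepsilon,\alpha}+O(\varepsilon)$, and Theorem 4.3(1) applies. ∎

### 4.2 Speed of Convergence

When the regularized flows do converge, an almost linear rate for the values implies no rate for the flows.

**Corollary 4.7.** *For $K=\{0\}$, the marginals in Theorem 4.3 can be chosen such that, for every $\alpha\in(1,\infty)$ and all sufficiently small $\varepsilon$,*

$$\operatorname{dist}(q_{\varepsilon,\alpha},Q0)\ge1/\omega(\varepsilon).$$

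*Proof.* In Lemma 4.2 take $E_j=[0,t_j)\times Z$, where $t_j$ is dyadic and $\frac12\le t_j\sqrt{j+1}\le1$. Let $k=k(\varepsilon)$ belong to sweep $j$, so that $k\ge j$ and $\|v^k\|_\infty\le4c_0/j!$. By (4.2) and (4.7), $\int\theta_\varepsilon\,d\pi\ge\frac15j^{-1/2}$ for large $j$.

The flow $Q\theta-Q0$ is the integral of the positively oriented boundaries of the quadrilaterals against $\theta\pi/2$. Testing it with the field $y\mapsto(-y_2,y_1,0,\dots,0)$ gives the integral of their areas against $\theta\pi$. The areas are bounded below, so $\operatorname{dist}(Q\theta,Q0)\ge c\int\theta\,d\pi$ for some $c>0$. By (4.6) and (b), for small $\varepsilon$,

$$\operatorname{dist}(q_{\varepsilon,\alpha},Q0)\ge\frac c{5\sqrt j}-\frac1{k+1}\ge\frac1{k+1}\ge\frac1{\omega(\varepsilon)}.\qquad∎$$

## 5 Conclusion & Outlook

The passage to a subsequence in the approximation of (BP) in [15] cannot be avoided, even for uniform cost on a convex domain. In that setting, compactness and connectedness are the only topological restrictions on the nonempty cluster set. Neither a change of the exponent nor a Huber term with $\delta=O(\varepsilon)$ restores convergence. An error bound $O(\varepsilon)$ for the values implies convergence of the flows, whereas no bound $\varepsilon\,\omega(\varepsilon)$ with $\omega\to\infty$ does.

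Two questions remain open. We do not know whether $\mu^\pm(B_r(x))\le Cr^{d-1}$ suffices for convergence. Our argument also does not cover Huber parameters with $\delta/\varepsilon\to\infty$, where the Huber term might select a flow by itself.

## Appendix

The first lemma is a variant of the uniqueness theorems in [1, 10]. We use the fact that the non-differentiability set of a convex function on $\mathbb R^d$ is covered by countably many Lipschitz hypersurfaces [18].

**Lemma A.1.** *Let $\Omega$ be convex and let $\mu^+$ vanish on all Lipschitz hypersurfaces. Then (BP) has exactly one solution.*

*Proof.* By Kantorovich duality there is a $1$-Lipschitz function $u$ such that every optimal coupling is concentrated on the pairs $(x,y)$ with

$$y\in\Gamma(x):=\{y\in\Omega:u(y)-u(x)=|y-x|\}.$$

The set $\Gamma(x)$ is compact and star shaped with respect to $x$. Let $\lambda(x)$ be a Borel choice of a point of $\Gamma(x)$ farthest from $x$.

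Let $\psi_n(r)=r$ for $r\ge\frac1n$ and $\psi_n(r)=\frac n2r^2+\frac1{2n}$ otherwise, and define

$$\phi_n(x)=\max_{y\in\Omega}\big(u(y)-\psi_n(|y-x|)\big).$$

Then $\phi_n+\frac n2|\cdot|^2$ is convex, so all $\phi_n$ are differentiable at $\mu^+$-almost every $x$. Fix such an $x$. Every $y\in\Gamma(x)$ with $|y-x|\ge\frac1n$ attains the maximum, whence $\nabla\phi_n(x)=(y-x)/|y-x|$. Thus $\Gamma(x)$ is the segment from $x$ to $\lambda(x)$.

For $y\in\Gamma(x)$ we have $\Gamma(y)\subset\Gamma(x)$, and $\Gamma(y)$ is the part of this segment beyond $y$. Hence $\lambda(y)=\lambda(x)$ and $[x,y]=[x,\lambda(x)]-[y,\lambda(y)]$. By Theorem 2.1, every solution of (BP) equals $\int[x,\lambda(x)]\,d\mu(x)$. ∎

The second lemma uses Bogovskiĭ's right inverse of the divergence [4].

**Lemma A.2.** *Let $\nu_n$ be signed measures on $W$ with $\nu_n(W)=0$, $\nu_n\overset*\rightharpoonup0$ and $|\nu_n|(B_r(x))\le Cr^{d-1}$ for all $n,x,r$. Then there are fields $p_n$ supported in $W$ with $\operatorname{div}p_n=\nu_n$ and $\|p_n\|_\beta\to0$ for all $1\le\beta<\infty$.*

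*Proof.* Let $\chi$ be a continuous probability density on $\mathbb R^d$ supported in $W$. For $x\in W$, the flow $\int[x,y]\chi(y)\,dy$ is supported in $W$ and has divergence $\delta_x-\chi$. In polar coordinates its density is

$$G(x,x+re)=r^{1-d}e\int_r^\infty\chi(x+se)s^{d-1}\,ds,\qquad|e|=1.$$

So $G$ is continuous off the diagonal and $|G(x,y)|\le C|x-y|^{1-d}$. The field $p_n=\int G(x,\cdot)\,d\nu_n(x)$ has divergence $\nu_n$.

Using a continuous cutoff, split $G$ into a bounded continuous part and a part supported in $\{|x-y|<r\}$. The contribution of the first part to $p_n$ is uniformly bounded and tends to zero pointwise, hence in $L^\beta(W)$.

The contribution of the second part is at most $C\sum_{j\ge0}w_{2^{-j}r}$, where $w_s(y)=s^{1-d}|\nu_n|(B_s(y))$. Since $\|w_s\|_\infty\le C$ and $\|w_s\|_1\le Cs$, its $L^\beta$ norm is $O(r^{1/\beta})$, uniformly in $n$. Letting $n\to\infty$ and then $r\to0$ proves the claim. ∎
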